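# Which Losses Amplify Misspecification? The Exact Price of Adversarial Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a model class contains a predictor whose excess loss is at most $\varepsilon$ at every input, and the test density is at most $C$ times the training density. Empirical risk minimization can then have test error of order $C\varepsilon$. Amortila, Cao and Krishnamurthy removed this *misspecification amplification* for the square loss and asked about other losses.

We give an exact formula for the best achievable asymptotic test error under every bounded loss on a finite label set. The formula shows that amplification is avoidable if and only if the Jensen divergence of the loss satisfies a quasi-triangle inequality. With binary labels, the optimal amplification is either bounded or linear in $C$. Cross-entropy falls between these extremes. On large label sets its optimal amplification is $e\log C+O(\log\log C)$, attained at a fast statistical rate, while every proper learner suffers $\Omega(C)$. As an application, we show that policy-based reinforcement learning must amplify uniform misspecification by the concentrability coefficient, although value-based learning need not.

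## 1 Introduction

A learned predictor is rarely deployed on the distribution that produced its training data, and its model class rarely contains the truth. These two imperfections can reinforce each other. A learner that minimizes average training loss may concentrate its approximation error on a small region, which the test distribution may then emphasize. The resulting error does not shrink with more data.

Amortila, Cao and Krishnamurthy (2024), henceforth ACK, named this effect *misspecification amplification*. They assumed that some function in the class is uniformly close to the regression function, and that nothing is known about the test distribution beyond a density ratio bound $C$. They showed that least squares can multiply the approximation error by $C$. Their disagreement-based regression (DBR) multiplies it only by a constant, with a sample size logarithmic in the size of the class.

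This suggests that amplification is a defect of empirical risk minimization (ERM) which a better algorithm can always repair. However, the analysis of DBR relies on the geometry of the square loss, and ACK left other losses open. Language modeling uses cross-entropy, while classification and policy search use losses over discrete decisions. We determine how much amplification is inherent in each of these problems.

### 1.1 Contributions

We keep the shift model of ACK and measure uniform misspecification in the loss used for evaluation. We obtain the following results.

1. **An exact formula.** For every bounded loss on a finite label set, and every $\varepsilon$ and $C$, the optimal asymptotic test error is the value of a game on the label simplex (Theorem 2.1). The game involves neither covariates nor a function class.
2. **A characterization.** Amplification is avoidable exactly when the Jensen divergence of the loss obeys the triangle inequality up to a constant. For binary labels, either amplification is avoidable or every learner suffers a factor of at least $(C-1)/2$ (Theorem 2.2).
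3. **The sharp answer for cross-entropy.** The optimal amplification is logarithmic in $C$, with leading constant $e$. A new mixture estimator attains it with statistical error $C\log|\mathcal F|/n$, without any lower bound on probabilities. Learners that select a member of the class are exponentially worse (Theorem 2.3).
4. **A separation in reinforcement learning (RL).** With a uniformly $\varepsilon$-complete policy class and horizon $H$, the classical error bound $CH\varepsilon$ of policy search is optimal up to a logarithm (Theorem 4.1). With value classes, ACK obtain $O(H\varepsilon)$.

| Loss | Optimal amplification |
|---|---|
| Square loss (ACK), and any bounded loss with a quasi-triangle inequality | $O(1)$ |
| Cross-entropy on a label set $\mathcal Y$ | $\Theta(\log\min\{C,\lvert\mathcal Y\rvert\})$ |
| Cross-entropy, proper learners | $\Omega(C)$ |
| Zero-one, hinge, absolute and pinball losses | $\Theta(C)$ |

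The lower bounds are information-theoretic and hold at every sample size. The algorithms, like DBR, are not claimed to be computationally efficient.

## 2 Misspecified prediction under distribution shift

Let $\mathcal X$ be a countable covariate space, $\mathcal Y$ a finite label set, and $\Delta$ the set of distributions on $\mathcal Y$. We write $\mathbf 1_y$ for the point mass at $y$. Logarithms are natural unless a base is shown.

We identify an action with its vector of losses. A *bounded loss* is a nonempty compact convex set $\mathcal A\subseteq[0,1]^{\mathcal Y}$, where convexity means that randomized actions are allowed. The Bayes risk and the regret are
$$\phi(p):=\min_{a\in\mathcal A}\langle a,p\rangle,\qquad r(a,p):=\langle a,p\rangle-\phi(p).$$
The regret lies in $[0,1]$ and is affine in $a$. In $p$ it is convex and $2$-Lipschitz for total variation distance. We also treat *cross-entropy*, where $\mathcal A=\Delta$ and $r(a,p)=\mathrm{KL}(p\|a)$.

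An *instance* consists of covariate distributions $d_{\rm train},d_{\rm test}$, a conditional label law $p^\star:\mathcal X\to\Delta$ shared by both, and a finite class $\mathcal F$ of maps $\mathcal X\to\mathcal A$. It must satisfy two assumptions, with parameters $C\ge1$ and $\varepsilon>0$.

**Assumption 2.1 (Bounded density ratios).** $d_{\rm test}(x)\le C\,d_{\rm train}(x)$ for all $x$.

**Assumption 2.2 (Uniform misspecification).** Some $\bar f\in\mathcal F$ has $r(\bar f(x),p^\star(x))\le\varepsilon$ for all $x$.

For the square loss this is the $L_\infty$ assumption of ACK, with $\varepsilon$ in the role of their $\varepsilon_\infty^2$.

A learner receives $\mathcal F$, $\varepsilon$, $C$ and $n$ independent labeled training examples. It returns a map $\hat f:\mathcal X\to\mathcal A$, and it is *proper* if $\hat f\in\mathcal F$ always. Its error is
$$R_{\rm test}(\hat f):=\mathbb E_{x\sim d_{\rm test}}\,r(\hat f(x),p^\star(x)).$$
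The optimal asymptotic error and the optimal amplification are
$$\mathfrak M(\varepsilon,C):=\lim_{M\to\infty}\lim_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{\text{instances},\,|\mathcal F|\le M}\mathbb E\,R_{\rm test}(\hat f),\qquad \mathrm{Amp}(C):=\sup_{\varepsilon>0}\frac{\mathfrak M(\varepsilon,C)}{\varepsilon}.$$
The supremum over instances is inside the limits, so the sample size cannot depend on $|\mathcal X|$. This excludes estimating $p^\star$ separately at every input. For bounded losses, ERM and a change of measure give $\mathrm{Amp}(C)\le C$.

### 2.1 Main result: The optimal error for every bounded loss

Assumption 2.2 places $p^\star(x)$ in the *section* of the action $\bar f(x)$, where
$$S_\varepsilon(a):=\{p\in\Delta:\ r(a,p)\le\varepsilon\}.$$
Sections are compact and convex.

Consider a large region on which $\bar f$ is constant. The learner can estimate the average label law $p$ on this region. It cannot see how $p^\star(x)$ varies around $p$, and it may be unable to tell which section contains these values. Let $\mathcal P_\varepsilon(p)$ be the set of laws on $\Delta$ that have mean $p$ and are supported in a single section $S_\varepsilon(\bar a)$, for some $\bar a\in\mathcal A$. Define
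$$G_\varepsilon(t):=\sup_{p\in\Delta}\ \min_{a\in\mathcal A}\ \sup_{\nu\in\mathcal P_\varepsilon(p)}\mathbb E_{P\sim\nu}\big(r(a,P)-t\big)_+,\qquad V(\varepsilon,C):=\min_{t\in[0,1]}\big\{t+C\,G_\varepsilon(t)\big\}.\tag{1}$$
The minimum over $t$ is the usual dual expression for the average over the worst $1/C$ fraction of inputs (Rockafellar and Uryasev, 2000). Our main theorem says that this local ambiguity accounts for all of the unavoidable error.

**Theorem 2.1 (Optimal error).** *For every bounded loss, $\mathfrak M(\varepsilon,C)=V(\varepsilon,C)$. More precisely:*

*(a) For all $\gamma,\delta\in(0,1)$ there is a learner such that, with probability at least $1-\delta$, simultaneously for all $d_{\rm test}$ satisfying Assumption 2.1,*
$$R_{\rm test}(\hat f)\le V(\varepsilon+\gamma,C)+\frac{18C}{\gamma}\sqrt{\frac{\log(|\mathcal F|/\delta)}{n}}.$$

*(b) For every $\zeta>0$ there is an $M$ such that, for every $n$ and every learner, some instance with $|\mathcal F|\le M$ has $\mathbb E\,R_{\rm test}(\hat f)\ge V(\varepsilon,C)-\zeta$.*

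*(c) $V(\varepsilon+\gamma,C)\to V(\varepsilon,C)$ as $\gamma\downarrow0$.*

The statistical term in (a) depends on neither $|\mathcal X|$ nor $|\mathcal Y|$. In (b), the test distribution is fixed before the data are drawn.

### 2.2 When amplification can be avoided

The *Jensen divergence* of the loss (Burbea and Rao, 1982) is
$$\mathsf J(p,q):=\phi\Big(\frac{p+q}2\Big)-\frac{\phi(p)+\phi(q)}2=\min_{a\in\mathcal A}\frac{r(a,p)+r(a,q)}2.$$
It is the cost of using one action for both $p$ and $q$.

**Theorem 2.2 (Characterization).** *Fix a bounded loss.*

*(a) We have $\sup_C\mathrm{Amp}(C)<\infty$ if and only if there is a $\kappa<\infty$ such that*
$$\mathsf J(p,q)\le\kappa\big(\mathsf J(p,m)+\mathsf J(m,q)\big)\qquad\text{for all }p,m,q\in\Delta.\tag{2}$$

*(b) If no $\kappa$ makes (2) hold for all collinear triples, then $\mathrm{Amp}(C)\ge(C-1)/2$ for every $C\ge2$.*

*In particular, for binary labels, either $\mathrm{Amp}$ is bounded or $(C-1)/2\le\mathrm{Amp}(C)\le C$ for all $C\ge2$.*

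**Why the square loss works.** For the square loss and the multiclass Brier score, $\mathsf J$ is a squared seminorm, so (2) holds with $\kappa=2$. This recovers the absence of amplification proved by ACK, though not their fast rate. The theorem shows that some form of the triangle inequality in their analysis is necessary.

**Discrete decisions amplify fully.** Suppose $\phi$ is piecewise linear but not affine. A short segment crossing a kink at $m$ has $\mathsf J(p,m)=\mathsf J(m,q)=0<\mathsf J(p,q)$. Part (b) therefore covers the zero-one, hinge, absolute and pinball losses, and every nontrivial problem with finitely many actions. For all of these, the amplification of ERM is optimal up to a constant.

**Curvature is not enough.** Use the square loss on two labels, and add a third label, "missing," on which every action has zero loss. This loss is smooth and exp-concave. Yet (2) fails when $m$ is the point mass on "missing" and $p,q$ are the other two point masses. So the usual conditions for fast rates do not prevent amplification.

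### 2.3 Cross-entropy

Cross-entropy is unbounded and needs its own algorithm. DBR compares predictors only where they disagree. We turn that filter into a learning rate: a model receives a full Bayesian update where it disagrees with the current forecast, and a small update elsewhere.

Set $L:=\max\{\log C,4\}$ and $\sigma:=(\log L)/L$. Measure disagreement by
$$D(a,p):=1-\sum_y a(y)^{1-\sigma}p(y)^{\sigma}.$$
Start with uniform weights $w_1$ on $\mathcal F$. In round $i$, for each $x$, choose rates $\eta_{i,f}(x)\in[e^{-L},1]$ and a forecast $p_i(x)$ that jointly satisfy
$$p_i(x)=\frac{\sum_f w_i(f)\,\eta_{i,f}(x)\,f(x)}{\sum_f w_i(f)\,\eta_{i,f}(x)},\qquad 
\eta_{i,f}(x)=\begin{cases}1&\text{if }D(f(x),p_i(x))>\varepsilon,\\ e^{-L}&\text{if }D(f(x),p_i(x))<\varepsilon.\end{cases}\tag{3}$$
Any rate in the interval is allowed in case of equality. Appendix A.3 shows that a solution exists. After seeing $(x_i,y_i)$, update
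$$w_{i+1}(f):=w_i(f)\Big(1-\eta_{i,f}(x_i)+\eta_{i,f}(x_i)\frac{f(y_i\mid x_i)}{p_i(y_i\mid x_i)}\Big).\tag{4}$$
The output is $\hat f:=\frac1n\sum_{i=1}^n p_i$.

**Theorem 2.3 (Cross-entropy).** *Let $\beta:=(e-1)L^2/(L-1-\log L)$, so that $L+\beta=eL+O(\log L)$.*

*(a) On every instance, the estimator above satisfies*
$$\mathbb E\Big[\sup_{d_{\rm test}\le Cd_{\rm train}}R_{\rm test}(\hat f)\Big]\le(2+L+\beta)\,\varepsilon+\frac{C\log|\mathcal F|}{n}.$$

*(b) Let $\varepsilon\le1/10$ and let $k$ be an integer with $2\le k\le\min\{C,|\mathcal Y|-1\}$. For every $n$ and every learner, the worst-case expected error over instances with $|\mathcal F|=k$ is at least*
$$\frac{e\,\varepsilon\log k}{(1+6\varepsilon)\big(1+e\frac{k-1}{C-1}\big)}.$$

*(c) Let $\varepsilon\le1/10$, $C\ge2$ and $|\mathcal Y|\ge3$. For every $n$ and every proper learner, the worst-case expected error over instances with $|\mathcal F|=2$ is at least $(C-1)\varepsilon/6$.*

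Take $k=\lceil C/\log C\rceil$ and $\varepsilon\downarrow0$ in (b). Together with (a), this gives
$$\mathrm{Amp}(C)=e\log C+O(\log\log C)\qquad\text{as }C\to\infty,\text{ uniformly over }|\mathcal Y|>C.$$

**Mixing is necessary.** DBR is proper, so for the square loss it suffices to select the right model. Part (c) shows that no selection rule works for cross-entropy, even between two models.

**No boundedness assumption.** Part (a) involves neither $|\mathcal Y|$ nor a bound on likelihood ratios. A label can therefore be an entire sequence of tokens. The statistical term is $C$ times the classical well-specified rate for averaged Bayesian mixtures (Yang and Barron, 1999).

#### 2.3.1 Extensions

The following are proved in Appendix A.4.

- *Small label sets.* A variant of the estimator has expected error at most $O(\varepsilon\log|\mathcal Y|)+C\log|\mathcal F|/n$. With Theorem 2.3, this gives $\mathrm{Amp}(C)=\Theta(\log\min\{C,|\mathcal Y|\})$ for all $C,|\mathcal Y|\ge3$.
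- *Unknown parameters.* For any finite grid $\Gamma$ of pairs $(\varepsilon,C)$, a single estimator satisfies part (a) for every pair in $\Gamma$ for which Assumption 2.2 holds, with $|\mathcal F|$ replaced by $|\mathcal F||\Gamma|$.

## 3 Proof of Theorem 2.1

The proof has three steps. We first bound the tail of the regret by a linear function of the unknown label law. We then learn forecasts that make these linear functions small. Finally, we turn a near-optimal adversary in (1) into a hard instance. The two lemmas and part (c) are proved in Appendix A.1.

We use the minimax theorem in the following form (Fan, 1953). If $\Psi(u,\lambda)$ is continuous and convex in $u$ on a compact convex set, and concave in $\lambda$ on a convex set, then $\min_u\sup_\lambda\Psi=\sup_\lambda\min_u\Psi$.

**Step 1: Linear witnesses.** Let $t$ attain the minimum in $V(\varepsilon+\gamma,C)$, and put $G:=G_{\varepsilon+\gamma}(t)$. For each $p$, let $a_p$ attain the inner minimum in (1) at level $\varepsilon+\gamma$. Set $B:=6/\gamma$.

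**Lemma 3.1 (Witness).** *For all $p\in\Delta$ and $\bar a\in\mathcal A$ there is a vector $b(p,\bar a)\in[0,B]^{\mathcal Y}$ such that*
$$\big(r(a_p,q)-t\big)_+\le G+\langle b(p,\bar a),\,q-p\rangle\qquad\text{for all }q\in S_\varepsilon(\bar a).$$

The right side is affine in $q$, so a single label drawn from $q$ estimates it without bias.

**Step 2: Forecasting against the witnesses.** Let $\rho:=\sqrt{\log(|\mathcal F|/\delta)/n}$, and let $\mathcal N$ be a finite $\rho$-net of $\Delta$ in total variation. Given weights $w_i$ on $\mathcal F$, choose for each $x$ a distribution $\pi_i(x)$ on $\mathcal N$ such that
$$\mathbb E_{p\sim\pi_i(x)}\mathbb E_{f\sim w_i}\langle b(p,f(x)),\,\mathbf 1_y-p\rangle\le B\rho\qquad\text{for all }y.\tag{5}$$
Such a distribution exists by the minimax theorem: against any law $q$ of $y$, the nearest net point gives value at most $B\rho$.

Generate the weights by running exponential weights on the gains
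$$g_i(f):=\mathbb E_{p\sim\pi_i(x_i)}\langle b(p,f(x_i)),\,\mathbf 1_{y_i}-p\rangle\in[-B,B].$$
Its regret is at most $B\sqrt{2n\log|\mathcal F|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (5), $\sum_i g_i(\bar f)\le nB\rho+B\sqrt{2n\log|\mathcal F|}$. The Azuma–Hoeffding inequality then gives, with probability at least $1-\delta$,
$$\frac1n\sum_i\mathbb E[g_i(\bar f)\mid\text{past}]\le B\rho+B\sqrt{\frac{2\log|\mathcal F|}n}+B\sqrt{\frac{2\log(1/\delta)}n}\le3B\rho .$$

Output $\hat f(x):=\frac1n\sum_i\mathbb E_{p\sim\pi_i(x)}a_p$. Apply Lemma 3.1 with $q=p^\star(x)$ and $\bar a=\bar f(x)$. By convexity in the action,
$$\mathbb E_{x\sim d_{\rm train}}\big(r(\hat f(x),p^\star(x))-t\big)_+\le G+3B\rho.$$
The integrand is nonnegative, so Assumption 2.1 gives $R_{\rm test}(\hat f)\le t+C(G+3B\rho)$. This proves (a).

**Step 3: Hiding the good predictor.** The next lemma is also used for cross-entropy.

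**Lemma 3.2 (Hiding).** *Consider a bounded loss or cross-entropy. Let $(Z,\Theta,P,W)$ be finitely supported, with $P\in\Delta$ and $W\in[0,C]$. Suppose that*

- *$Z$ and $\Theta$ are independent, and $\mathbb E[W\mid\Theta]=1$;*
- *$\mathbb E[P\mid Z,\Theta]$ depends only on $Z$;*
- *there are actions $a_{\theta,z}$ with $r(a_{\Theta,Z},P)\le\varepsilon$ almost surely.*

*Then for every $n$ and every learner, the worst-case expected error over instances with $|\mathcal F|\le|\mathrm{supp}\,\Theta|$ is at least*
$$\inf_{\alpha:\,\mathrm{supp}\,Z\to\mathcal A}\mathbb E\big[W\,r(\alpha(Z),P)\big].$$
*For proper learners the infimum may be restricted to the maps $z\mapsto a_{\theta,z}$.*

By Carathéodory's theorem, the supremum over $\nu$ in (1) may be restricted to finitely supported laws. Let $\lambda$ be a finitely supported distribution over such laws in $\bigcup_p\mathcal P_\varepsilon(p)$, and write $m_\nu$ for the mean of $\nu$. For a rule $\alpha\in\mathcal A^\Delta$, define
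$$\Psi(t,\alpha;\lambda):=t+C\,\mathbb E_{\nu\sim\lambda}\mathbb E_{P\sim\nu}\big(r(\alpha(m_\nu),P)-t\big)_+.$$
A rule chooses its action separately for each mean, so $\min_{t,\alpha}\sup_\lambda\Psi=V:=V(\varepsilon,C)$. The set $[0,1]\times\mathcal A^\Delta$ is compact in the product topology. For each $\lambda$, the function $\Psi$ is convex in $(t,\alpha)$ and depends continuously on finitely many coordinates. By the minimax theorem, some $\lambda$ has $\min_{t,\alpha}\Psi>V-\zeta$.

Perturb $\lambda$ slightly, keeping this strict inequality, so that the conditional probabilities of $\nu$ given $m_\nu$ have a common denominator $M$. We can then write $\nu=\nu_{m,K}$, where $m$ is the random mean and $K$ is independent and uniform on $\mathbb Z_M$. Draw $P\sim\nu_{m,K}$.

For any random variable $\xi\in[0,1]$ on this finite space, linear programming duality gives
$$\min_{t\in[0,1]}\{t+C\,\mathbb E(\xi-t)_+\}=\max\{\mathbb E[W\xi]:\ 0\le W\le C,\ \mathbb EW=1\}.$$
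A second use of the minimax theorem yields a single such $W=W(m,K,P)$ with $\min_\alpha\mathbb E[W\,r(\alpha(m),P)]>V-\zeta$.

Finally, draw $I$ uniformly from $\mathbb Z_M$, independently of everything else, and set $Z:=(m,I)$ and $\Theta:=K-I$. Then $\Theta$ is independent of $Z$, and it is also independent of $W$. Moreover $\mathbb E[P\mid Z,\Theta]=m$. Let $a_{\theta,(m,i)}$ be an action whose section supports $\nu_{m,i+\theta}$. The hypotheses of Lemma 3.2 hold. Since $I$ is independent of $(m,P,W)$, a rule that sees $Z$ does no better than the best rule that sees only $m$. This proves (b).

Parts (a), (b) and (c) together give $\mathfrak M=V$. ∎

## 4 Application to reinforcement learning

Value-based RL reduces to regression, while policy search reduces to cost-sensitive classification. These losses lie on opposite sides of Theorem 2.2. An interactive learner might hope to escape the lower bound by collecting data from its own policies. We show that it cannot.

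**Setup and notation.** Consider an episodic Markov decision process (MDP) with horizon $H$, two actions, and total reward in $[0,1]$. For a policy $\pi$, let $\mathrm{val}(\pi)$ be its value, $Q^\pi_h$ its action-value function and $d_h^\pi$ its state distribution at step $h$. The learner runs $n$ adaptive episodes. Each starts either from the initial distribution, or at a chosen step $h$ from a reset distribution $\mu_h$. The learner has a policy class $\Pi=\Pi_1\times\dots\times\Pi_H$ and may output any policy. We assume:

- **Concentrability.** $d_h^\pi(s)\le C\mu_h(s)$ for all $\pi,h,s$.
- **Uniform $\varepsilon$-completeness.** For every policy $\pi$ and step $h$, some $\pi'_h\in\Pi_h$ satisfies $Q_h^\pi(s,\pi'_h(s))\ge\max_aQ_h^\pi(s,a)-\varepsilon$ for all $s$.

Under these assumptions, policy search by dynamic programming has asymptotic suboptimality at most $CH\varepsilon$ (Bagnell et al., 2003; see also Kakade and Langford, 2002).

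**Theorem 4.1 (Policy classes must amplify).** *Let $C\ge3$ and $n,H\ge1$ be integers, and let $\varepsilon>0$. Put $\ell:=\lceil\log_2(8H(n+1))\rceil$. For every learner using $n$ episodes there are an MDP, reset distributions and a class with $|\Pi_h|=2$, satisfying both assumptions, such that*
$$\max_\pi\mathrm{val}(\pi)-\mathbb E\,\mathrm{val}(\hat\pi)\ \ge\ \frac12\min\Big\{(C-2)\,\varepsilon\Big\lfloor\frac H{\ell+1}\Big\rfloor,\ \frac12\Big\}.$$

When $H>\ell$, the right side has order $\min\{CH\varepsilon/\log(nH),1\}$. In contrast, concentrability implies coverability, and under coverability ACK obtain average regret $O(H\varepsilon)$ from polynomially many episodes, given a value class that is uniformly $\varepsilon$-realizable and $\varepsilon$-complete. They showed that the coverage condition affects whether amplification is avoidable. Theorem 4.1 shows that, with coverage held fixed, so does the choice of what to approximate.

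## 5 Related work

**Misspecification under covariate shift.** The closest work is ACK, whose model and disagreement idea we adopt. Their lower bounds for uniformly misspecified regression concern particular algorithms. Ge et al. (2023) treat misspecified likelihood models using known density ratios, and Yamamoto and Wainwright (2026) treat square and Bregman losses using information about the target distribution. Maran and Szepesvári (2026) study amplification of uniform error in linear regression. Distributionally robust optimization (Duchi and Namkoong, 2021) applies the duality in (1) to observed losses, whereas we must control an unobserved conditional regret.

Without covariate shift, Bousquet, Kane and Moran (2019) separate proper and improper approximation factors in total variation, and Rohatgi et al. (2025) study amplification by sequence length. To our knowledge, the optimal error in our setting, the criterion (2) and the logarithmic law were not previously known.

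**Calibration and betting.** Step 2 is a standard way to forecast against a family of tests (Vovk, Takemura and Shafer, 2005; Gupta et al., 2022). It is related to multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Applications of these ideas to distribution shift typically involve a class of density ratios (Kim et al., 2022) or a discrepancy between marginals (Stavropoulos, 2026). Our contribution here is the family of tests in Lemma 3.1 and the proof that it is optimal.

Appel and Kosoy (2025) use betting to learn with set-valued hypotheses. They control the Hellinger distance to the correct set, which does not bound cross-entropy regret. The update (4) has the form of Soft-Bayes (Orseau, Lattimore and Legg, 2017), with input-dependent participation as for specialists (Freund et al., 1997). The self-consistent rates (3) and their analysis are new to our knowledge. Condition (2) resembles the engulfing property of sections in Monge–Ampère theory (Gutiérrez and Huang, 2000).

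**Lower bounds and reinforcement learning.** Hiding information in a domain too large for repeated samples is a familiar device (Ben-David and Urner, 2012; Foster et al., 2022). Theorem 4.1 adapts the rich-observation combination locks used for agnostic policy learning with resets by Krishnamurthy, Li and Sekhari (2025), and for realizable classes by Li (2026). We balance the lock so that completeness fails by only $\varepsilon$ at every state, and then chain many locks together.

## 6 Discussion

Whether misspecification amplification can be avoided is a property of the loss. For bounded losses it is decided by (2), and its size is given by (1). For cross-entropy, a logarithmic amount is unavoidable, and attaining it requires combining models.

Several questions remain. We do not know which growth rates of $\mathrm{Amp}(C)$ bounded losses can have on three or more labels. The statistical term in Theorem 2.1 is not optimal for every loss, as the square loss shows. Theorem 2.3(a) holds in expectation, and a high-probability version would be useful. Finally, it is open whether the logarithm in Theorem 4.1 can be removed.

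## Appendix A. Proofs for Sections 2 and 3

### A.1 Completing the proof of Theorem 2.1

**Proof of Lemma 3.1.** We may assume that $S_\varepsilon(\bar a)$ is nonempty. The function $u(q):=(r(a_p,q)-t)_+$ takes values in $[0,1]$ and is $2$-Lipschitz in total variation. Let $P$ be finitely supported in $S_\varepsilon(\bar a)$, with mean $p'$, and put $d:=\mathrm{TV}(p',p)$. We claim that
$$\mathbb E\,u(P)\le G+Bd.\tag{6}$$
This holds by the choice of $a_p$ if $d=0$, and trivially if $d\ge\gamma/2$. In the remaining case we modify $P$ so that its mean becomes $p$.

A maximal coupling gives a Markov kernel $T$ on $\mathcal Y$ with $p'T=p$ and $\sum_yp'(y)(1-T(y,y))=d$. Set
$$Q:=PT,\qquad U:=\sum_yP(y)(1-T(y,y)).$$
Then $\mathbb EQ=p$, $\mathrm{TV}(P,Q)\le U$ and $\mathbb EU=d$. In particular $r(\bar a,Q)\le\varepsilon+2U$.

Let $E$ be the union of $\{U>\gamma/2\}$ and an independent event of probability $2d/\gamma$. By Markov's inequality, $2d/\gamma\le\Pr(E)\le4d/\gamma$. Hence $\mathbb E[U\mid E]\le d/\Pr(E)\le\gamma/2$.

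Define $Q':=Q$ off $E$, and $Q':=\mathbb E[Q\mid E]$ on $E$. Then $\mathbb EQ'=p$, and convexity of $r(\bar a,\cdot)$ gives $Q'\in S_{\varepsilon+\gamma}(\bar a)$. So $\mathbb E\,u(Q')\le G$, and
$$\mathbb E\,u(P)\le2d+\mathbb E\,u(Q)\le2d+\Pr(E)+\mathbb E\,u(Q')\le G+6d/\gamma.$$
This proves (6).

Since $Bd=\max_{b\in[0,B]^{\mathcal Y}}\langle b,p'-p\rangle$, inequality (6) says that
$$\sup_{\text{law of }P}\ \min_{b\in[0,B]^{\mathcal Y}}\mathbb E\big[u(P)-\langle b,P-p\rangle\big]\le G.$$
The minimax theorem gives one $b$ that works for all such laws, including point masses. ∎

**Proof of Lemma 3.2.** Let $\mathcal X:=\mathrm{supp}\,Z\times[N]$, and let $d_{\rm train}$ be the product of the law of $Z$ and the uniform law. Let $\mathcal F$ consist of the maps $f_\theta(z,i):=a_{\theta,z}$.

We draw the rest of the instance at random. First draw $\Theta$. Then, independently for each $x=(z,i)$, draw $(p^\star(x),W_x)$ from the law of $(P,W)$ given $Z=z$ and $\Theta$. Assumption 2.2 holds with $\bar f=f_\Theta$.

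The average $\overline W:=\sum_xd_{\rm train}(x)W_x$ has conditional mean $1$ given $\Theta$, and $\mathbb E|\overline W-1|\le C/\sqrt N$. If $\overline W\ge1$, let $\omega(x):=W_x/\overline W$. Otherwise, let $\omega$ be the convex combination of $W_x$ and the constant $C$ that has mean one. In both cases $W_x-C|\overline W-1|\le\omega(x)\le C$. Set $d_{\rm test}:=\omega\,d_{\rm train}$.

Fix $\Lambda<\infty$, put $r_\Lambda:=\min\{r,\Lambda\}$, and draw a fresh point $x=(z,i)\sim d_{\rm train}$. Then
$$\mathbb E\,R_{\rm test}(\hat f)\ge\mathbb E\big[W_x\,r_\Lambda(\hat f(x),p^\star(x))\big]-C^2\Lambda/\sqrt N.$$

With probability at least $1-(n+1)^2/N$, the second coordinates of $x_1,\dots,x_n,x$ are distinct. Condition on any such distinct values. Each training label then has law $\mathbb E[P\mid Z=z_j]$ given its covariate, whatever $\Theta$ is. The training data are therefore independent of $(z,\Theta,p^\star(x),W_x)$, and this tuple has the law of $(Z,\Theta,P,W)$.

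Given also the data and the learner's randomness, $\hat f(\cdot,i)$ is a fixed map $\alpha$. For a proper learner it has the form $z\mapsto a_{\theta,z}$. Letting $N\to\infty$, the worst-case expected error is at least $\min_\alpha\mathbb E[W\,r_\Lambda(\alpha(Z),P)]$.

These functions of $\alpha$ are continuous on a compact set and increase with $\Lambda$. Their minima therefore converge to the infimum of their limit as $\Lambda\to\infty$. ∎

**Proof of Theorem 2.1(c).** Since $G_\varepsilon(t)$ is nondecreasing in $\varepsilon$, it suffices to show that $\lim_kG_{\varepsilon_k}(t)\le G_\varepsilon(t)$ for fixed $t$ and $\varepsilon_k\downarrow\varepsilon$.

Choose $p_k$ within $1/k$ of the supremum defining $G_{\varepsilon_k}(t)$, and pass to a subsequence with $p_k\to p$. Let $a$ attain the inner minimum for $p$ at level $\varepsilon$. Choose $\nu_k\in\mathcal P_{\varepsilon_k}(p_k)$, supported in $S_{\varepsilon_k}(\bar a_k)$, with
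$$\mathbb E_{\nu_k}(r(a,P)-t)_+\ge G_{\varepsilon_k}(t)-2/k.$$
Along a further subsequence, $\bar a_k\to\bar a$ and $\nu_k\to\nu$ weakly. The law $\nu$ has mean $p$, and by continuity of $r$ it is supported in $S_\varepsilon(\bar a)$. The left side therefore converges to $\mathbb E_\nu(r(a,P)-t)_+\le G_\varepsilon(t)$. ∎

### A.2 Proof of Theorem 2.2

For a law $\nu$ on $\Delta$, put $\mathsf I(\nu):=\phi(\mathbb EP)-\mathbb E\phi(P)=\min_a\mathbb E\,r(a,P)$. We use three facts.

**(F1)** If $\nu$ is supported in $S_\varepsilon(a)$, then $\mathsf I(\nu)\le\varepsilon$. In particular, two points of this section have $\mathsf J\le\varepsilon$.

**(F2)** The segment $[p,q]$ lies in $S_{2\mathsf J(p,q)}(a)$ for some $a$. Indeed, a Bayes action for the midpoint has $r(a,p)+r(a,q)=2\mathsf J(p,q)$.

**(F3)** Suppose $q_j,q_j'\in S_\varepsilon(a_j)$ for $j=1,2$, and $\frac1Cq_j+(1-\frac1C)q'_j$ does not depend on $j$. Then $V(\varepsilon,C)\ge\mathsf J(q_1,q_2)$. Indeed, using these two laws in (1) gives, for every $t$,
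$$t+CG_\varepsilon(t)\ge\min_a\max_j\{t+(r(a,q_j)-t)_+\}\ge\min_a\max_jr(a,q_j)\ge\mathsf J(q_1,q_2).$$

**Necessity of (2).** Suppose $\mathrm{Amp}(C)\le A$ for all $C$. Fix $q_1,m,q_2$ and any $\varepsilon>2\max_j\mathsf J(q_j,m)$. By (F2), some action $a_j$ has regret strictly below $\varepsilon$ at both $q_j$ and $m$. Put
$$q_j':=m+\frac{q_{3-j}-m}{C-1}.$$
For large $C$, continuity gives $q'_j\in S_\varepsilon(a_j)$. Both mixtures in (F3) equal $m+(q_1+q_2-2m)/C$. So $\mathsf J(q_1,q_2)\le A\varepsilon$, and (2) holds with $\kappa=2A$.

**Sufficiency of (2).** Take $\kappa\ge1$. We first show that if $\nu$ has at most $2^k$ support points, with pairwise divergences at most $d$, then
$$\mathsf I(\nu)\le(7\kappa^2)^kd.\tag{7}$$
The case $k=0$ is trivial. For the induction step, pair up the support points, leaving one alone if needed. Let $\nu'$ replace each pair by its conditional mean. The difference $\mathsf I(\nu)-\mathsf I(\nu')$ is the average of $\mathsf I$ over the conditional laws of the pairs, which is at most $2d$ by (F1) and (F2).

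By the same facts, each new point has divergence at most $2d$ from the members of its pair. Two applications of (2) bound the divergence between new points by $\kappa(2d+\kappa(d+2d))\le5\kappa^2d$. Hence $\mathsf I(\nu)\le2d+(7\kappa^2)^{k-1}\cdot5\kappa^2d$, which gives (7).

Now fix $p$ and let $U:=\{q:\mathsf J(p,q)\le\varepsilon\}$. A section that supports a law with mean $p$ contains $p$. So by (F1), every law in $\mathcal P_\varepsilon(p)$ is supported in $U$. Divergences within $U$ are at most $2\kappa\varepsilon$.

By the minimax theorem, $\min_a\max_{q\in U}r(a,q)$ equals the supremum of $\mathsf I(\nu)$ over finitely supported laws on $U$. By Carathéodory's theorem, $|\mathcal Y|+1$ support points suffice. So (7) bounds this quantity by
$$t_0:=2\kappa\,(7\kappa^2)^{\lceil\log_2(|\mathcal Y|+1)\rceil}\,\varepsilon.$$
Thus $G_\varepsilon(\min\{t_0,1\})=0$, and $V(\varepsilon,C)\le t_0$ for every $C$.

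**Part (b).** For arbitrarily large $\kappa>2$ there are collinear $p_1,m,p_2$ with $\mathsf J(p_1,p_2)>\kappa\xi$, where $\xi:=\max_j\mathsf J(p_j,m)$. The point $m$ lies between $p_1$ and $p_2$, since otherwise (F1) and (F2) would give $\mathsf J(p_1,p_2)\le2\xi$.

Choose $a_j$ with $[p_j,m]\subseteq S_{2\xi}(a_j)$, and let $z(q):=\langle a_1-a_2,q\rangle$. At each point of $[p_1,p_2]$, one of the two actions has regret at most $2\xi$. On this segment, therefore,
$$r(a_1,q)\le z(q)_++2\xi,\qquad r(a_2,q)\le(-z(q))_++2\xi,$$
and $\frac12\langle a_1+a_2,q\rangle-\frac12|z(q)|-\phi(q)\in[0,2\xi]$. It follows that
$$\Big|\mathsf J(q,q')-\tfrac14\big(|z(q)|+|z(q')|-|z(q)+z(q')|\big)\Big|\le2\xi.\tag{8}$$
Applied to the endpoints, (8) shows that $z(p_1)$ and $z(p_2)$ have opposite signs, and that $u:=\min_j|z(p_j)|>2(\kappa-2)\xi$.

Choose points on the segment with
$$z(q_1)=-u,\quad z(q_1')=\frac u{C-1},\quad z(q_2)=u,\quad z(q_2')=-\frac u{C-1}.$$
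Both mixtures in (F3) equal the unique point with $z=0$, and we may take $\varepsilon=u/(C-1)+2\xi$. By (F3) and (8),
$$\mathrm{Amp}(C)\ge\frac{u/2-2\xi}{u/(C-1)+2\xi}.$$
As $\kappa\to\infty$ we have $\xi/u\to0$, so the right side tends to $(C-1)/2$. ∎

### A.3 Proof of Theorem 2.3

The constant $e$ comes from the following inequality.

**Lemma A.1.** *If $q,a,\tilde p\in\Delta$ satisfy $\mathrm{KL}(q\|a)\le\varepsilon$, $D(a,\tilde p)\le\varepsilon$ and $\tilde p\ge e^{-L}a$, then $\mathrm{KL}(q\|\tilde p)\le(1+L+\beta)\varepsilon$.*

**Proof.** We first show that for all $z\ge e^{-L}$,
$$F(z):=\beta\big(1-z^\sigma+\sigma(z-1)\big)-L(z^{-1/L}-1)-(z-1)\ge0.\tag{9}$$
We have $F(1)=F'(1)=0$ and
$$F''(z)=\beta\sigma(1-\sigma)z^{\sigma-2}-(1+1/L)z^{-1/L-2}.$$
The definition of $\beta$ reads $\beta(1-\sigma-1/L)=(e-1)L$. Hence $\beta\sigma(1-\sigma)\ge(e-1)\log L>1+1/L$. So $F''$ changes sign exactly once, from negative to positive, at some $z_0<1$. By convexity, $F\ge0$ on $[z_0,\infty)$. Since $e^{-\sigma L}=1/L$,
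$$F(e^{-L})\ge\beta(1-1/L-\sigma)-(e-1)L=0.$$
Concavity gives $F\ge0$ on $[e^{-L},z_0]$ when this interval is nonempty. This proves (9).

Let $z(y):=\tilde p(y)/a(y)$ on the support of $a$, which contains that of $q$. Then $\mathbb E_az\le1$ and $\mathbb E_a[1-z^\sigma]=D(a,\tilde p)$. Since $\beta\sigma\ge1$, taking expectations in (9) gives
$$L\big(\mathbb E_az^{-1/L}-1\big)\le\beta D(a,\tilde p)+(\beta\sigma-1)(\mathbb E_az-1)\le\beta\varepsilon.$$
By the Donsker–Varadhan inequality and $\log s\le s-1$,
$$\mathbb E_q\log(1/z)\le L\,\mathrm{KL}(q\|a)+L\log\mathbb E_az^{-1/L}\le(L+\beta)\varepsilon.$$
Adding $\mathrm{KL}(q\|a)$ proves the lemma. ∎

**Proof of (a).** *The algorithm is well defined.* Fix $w_i$ and $x$, and let $p(\eta)$ be the weighted average in (3). Consider the map that sends each $\eta_f$ to $\eta_f+D(f(x),p(\eta))-\varepsilon$, clipped to $[e^{-L},1]$. It is a continuous self-map of a cube. By Brouwer's theorem it has a fixed point, and any fixed point satisfies (3).

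By (3), the update (4) preserves total weight. Almost surely $\bar f(y_i\mid x_i)>0$ for all $i$. By induction, $w_i(\bar f)>0$ and $p_i(y_i\mid x_i)>0$ almost surely.

*The total gain of $\bar f$ is bounded.* Suppress the argument $x$, and write $\eta:=\eta_{i,\bar f}$. Define
$$\tilde p_i:=(1-\eta)p_i+\eta\bar f,\qquad g_i:=\mathbb E_{y\sim p^\star}\log\frac{\tilde p_i(y)}{p_i(y)}=\mathrm{KL}(p^\star\|p_i)-\mathrm{KL}(p^\star\|\tilde p_i).$$
Since $w_{n+1}(\bar f)\le1$, we have $\sum_i\log\frac{\tilde p_i(y_i\mid x_i)}{p_i(y_i\mid x_i)}\le\log|\mathcal F|$. Each summand is at least $-L+\log\bar f(y_i\mid x_i)$, which is integrable. Taking expectations gives
$$\sum_{i=1}^n\mathbb E\,\mathbb E_{x\sim d_{\rm train}}\,g_i(x)\le\log|\mathcal F|.\tag{10}$$

*The gain is never very negative.* Concavity of the logarithm gives
$$g_i\ge\eta\big(\mathrm{KL}(p^\star\|p_i)-\mathrm{KL}(p^\star\|\bar f)\big).$$
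If $D(\bar f,p_i)<\varepsilon$, then $\eta\le1/C$, so $g_i\ge-\varepsilon/C$. Otherwise, Jensen's inequality gives
$$(1-\sigma)\mathrm{KL}(p^\star\|\bar f)+\sigma\mathrm{KL}(p^\star\|p_i)\ge-\log\sum_y\bar f(y)^{1-\sigma}p_i(y)^\sigma\ge D(\bar f,p_i)\ge\varepsilon.$$
Then $\mathrm{KL}(p^\star\|p_i)\ge\varepsilon$, so $g_i\ge0$. In both cases,
$$g_i+\varepsilon/C\ge0.\tag{11}$$

*The gain controls the regret.* If $\eta=1$, then $\mathrm{KL}(p^\star\|\tilde p_i)\le\varepsilon$. If $\eta<1$, then $D(\bar f,p_i)\le\varepsilon$. The function $D(\bar f,\cdot)$ is convex and vanishes at $\bar f$, so $D(\bar f,\tilde p_i)\le\varepsilon$. Also $\tilde p_i\ge e^{-L}\bar f$, so Lemma A.1 applies. In both cases,
$$\mathrm{KL}(p^\star\|p_i)\le(1+L+\beta)\varepsilon+(g_i+\varepsilon/C).\tag{12}$$

By (11), we may change measure in the last term of (12). Using convexity of KL, every admissible $d_{\rm test}$ satisfies
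$$R_{\rm test}(\hat f)\le(2+L+\beta)\varepsilon+\frac Cn\sum_i\mathbb E_{x\sim d_{\rm train}}\,g_i(x).$$
Now apply (10). ∎

**Proof of (b).** Use labels $0,1,\dots,k$ and put $\rho:=(k-1)/(C-1)\le1$. For a parameter $m$ and $j\in[k]$, define
$$q_j:=(1-m)\mathbf 1_0+m\mathbf 1_j,\qquad q_j':=(1-\rho m)\mathbf 1_0+\frac m{C-1}\sum_{i\in[k]\setminus\{j\}}\mathbf 1_i.$$
We apply Lemma 3.2 with $Z$ constant and $\Theta$ uniform on $[k]$. Let $(P,W)$ equal $(q_\Theta,C)$ with probability $1/C$, and $(q'_\Theta,0)$ otherwise. For every value of $\Theta$, the mean of $P$ puts mass $m/C$ on each of $1,\dots,k$.

Set
$$s:=\frac{\varepsilon}{(1+6\varepsilon)(1+e\rho)},\qquad m:=es,\qquad a_j:=q_j'+s(\mathbf 1_j-\mathbf 1_0).$$
Since $s\le1/10$, we have $a_j(0)\ge1/2$. We bound the contribution of label $0$ using
$$u\log(u/v)\le(u-v)+2(u-v)^2\qquad(v\ge1/2).\tag{13}$$
This gives $\mathrm{KL}(q_j'\|a_j)\le s+2s^2\le\varepsilon$. Since $|s+\rho m-m|\le(e-1)s$, it also gives
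$$\mathrm{KL}(q_j\|a_j)\le m+(s+\rho m-m)+2(e-1)^2s^2\le(1+e\rho)s+6s^2\le\varepsilon.$$
Lemma 3.2 now gives the lower bound $\min_a\frac1k\sum_j\mathrm{KL}(q_j\|a)$. The minimum is attained at the average of the $q_j$ and equals $m\log k$. ∎

**Proof of (c).** Use the same $q_j,q_j'$ and $(P,W)$, with $k=2$ and $m:=\varepsilon/3$. Let $a_j$ put mass $m$ on label $j$, mass $\tau:=\frac m{C-1}e^{-(C-1)}$ on label $3-j$, and the rest on label $0$. By (13),
$$\mathrm{KL}(q_j\|a_j)\le\tau+2\tau^2\le\varepsilon,\qquad\mathrm{KL}(q'_j\|a_j)\le m+m+2m^2\le\varepsilon.$$
On the other hand, $\mathrm{KL}(q_j\|a_{3-j})\ge m\log(m/\tau)\ge m(C-1)$. The proper case of Lemma 3.2 gives error at least $m(C-1)/2$. ∎

### A.4 Extensions

**Small label sets.** If $\varepsilon>1/2$, the uniform prediction suffices. Otherwise, run (3) and (4) with $\sigma=1/2$, and output the average of $p_i':=(1-\varepsilon)p_i+\varepsilon\,\mathrm{Unif}(\mathcal Y)$. The proofs of (10) and (11) hold for every $\sigma\in(0,1)$.

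If $\eta=1$, then $\mathrm{KL}(p^\star\|p_i')\le\mathrm{KL}(p^\star\|p_i)+2\varepsilon\le g_i+3\varepsilon$.

If $\eta<1$, write $h^2(p,q):=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We have $h^2(p^\star,\bar f)\le\varepsilon$, $h^2(\bar f,p_i)=2D(\bar f,p_i)\le2\varepsilon$ and $h^2(p_i,p_i')\le2\varepsilon$. The triangle inequality gives $h^2(p^\star,p_i')\le15\varepsilon$. Since $p_i'\ge\varepsilon/|\mathcal Y|$, it follows that $p^\star/p_i'\le(1+\sqrt{15|\mathcal Y|})^2\le24|\mathcal Y|$ pointwise. The inequality $\mathrm{KL}(p\|q)\le(2+\log\|p/q\|_\infty)\,h^2(p,q)$ (Birgé and Massart, 1998) then gives $\mathrm{KL}(p^\star\|p_i')=O(\varepsilon\log|\mathcal Y|)$.

So (12) holds for $p'_i$ with $O(\log|\mathcal Y|)$ in place of $1+L+\beta$, and the proof concludes as before. ∎

**Unknown parameters.** Run the algorithm on copies of $\mathcal F$ indexed by $\Gamma$. Each copy uses its own $\varepsilon$, $L$ and $\sigma$ in (3). The fixed point still exists, and total weight is still preserved. The rest of the analysis concerns a single copy of $\bar f$, whose initial weight is $1/(|\mathcal F||\Gamma|)$. ∎

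## Appendix B. Proofs for Section 4

**Proof of Theorem 4.1.** Let $K:=\lfloor H/(\ell+1)\rfloor$. We may assume $K\ge1$. By decreasing $\varepsilon$, we may also assume $(C-2)K\varepsilon\le1/2$.

*Construction.* An episode consists of $K$ blocks, followed by padding steps with a single state and no reward. Each block has $\ell$ lock steps and one payout step.

Each lock step $h$ has a correct action $\theta_h\in\{0,1\}$ and $N$ states, where $C$ divides $N$. The states are divided into three types, each with a bonus $v$:

| Type | Fraction of states | Bonus $v$ |
|---|---|---|
| good | $1/C$ | $(C-2)\varepsilon$ |
| neutral | $1/C$ | $0$ |
| decoy | $1-2/C$ | $-\varepsilon$ |

The correct action preserves the type, and the wrong action makes it neutral. Within a block, the next state is uniform among the states of the resulting type.

After the last lock action, the process moves to a winning state with probability $\frac12+Kv$, where $v$ is the bonus of the resulting type. Otherwise it moves to a losing state. The winning state pays $1/K$, and there are no other rewards.

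A block that is entered from the previous block or from the initial distribution starts at a uniform good state. Call this a *normal* entry. Each $\mu_h$ is uniform on the states of step $h$, and $\Pi_h$ consists of the two constant maps. We draw the correct actions and the partitions into types independently and uniformly.

*The assumptions hold.* From the initial distribution, a policy reaches only good and neutral lock states, uniformly within each type. So $d_h^\pi\le C\mu_h$ at lock steps, and the other steps have at most two states.

At a lock state $s$ with bonus $v$, the difference $Q_h^\pi(s,\theta_h)-Q_h^\pi(s,1-\theta_h)$ equals $v$ times the probability that $\pi$ plays the rest of the block correctly. This is at least $-\varepsilon$, so the constant map $\theta_h$ witnesses completeness. At other steps the action has no effect.

Say that a normally entered block is *opened* if all of its $\ell$ actions are correct. Then
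$$\mathrm{val}(\pi)=\tfrac12+(C-2)\varepsilon\cdot\mathbb E^\pi[\text{number of opened blocks}],\tag{14}$$
and playing $\theta$ opens all $K$ blocks.

*Blocks are rarely opened.* Append an evaluation episode that runs $\hat\pi$ from the initial distribution. We compare three processes of $n+1$ episodes.

Process I is the true interaction. In Process II, types evolve in the same way, but each lock state shown to the learner is an independent uniform element of $[N]$.

In Process I, condition on $\theta$, the history including types, and the next type. The next lock state has been visited before with probability at most $nC/N$, since each type has at least $N/C$ states. Otherwise it is uniform over the unvisited states, by symmetry of the random partition. A step-by-step coupling shows that Processes I and II differ in total variation by at most $H(n+1)n(C+1)/N$. Choose $N$ so that this is at most $1/8$.

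Process III is Process II with every payout decided by a fair coin. In Process II, a normally entered block has a fair payout unless it is opened. When an episode is reset to a lock step, its starting type is independent of $\theta$ and of everything the learner sees before that block's payout. The mean bonus is
$$\frac{(C-2)\varepsilon}C-\Big(1-\frac2C\Big)\varepsilon=0.$$
So this payout is fair given $\theta$ and the learner's history, whatever actions are played. The type has no effect after the payout.

Hence $\theta$ and the learner's history can be coupled in Processes II and III until the first time a block is opened. In Process III the actions are independent of $\theta$, so a block is ever opened with probability at most $(n+1)K2^{-\ell}\le1/8$.

In Process I, the evaluation episode therefore opens a block with probability at most $1/4$. By (14), the expected suboptimality, averaged over the random MDP, is at least $\frac34(C-2)K\varepsilon$. Some MDP in the family attains at least this average. ∎
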